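# A Square-Root Law for the Cost of Measuring Time-Varying Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identification formula for a sustained treatment with $T$ decision times can require the confounders of all $T$ decisions on every subject. We determine how many actually have to be measured. The covariate process is arbitrary, each treatment decision has observable parents, and the cumulative odds of leaving the treatment plan are bounded. We show that $O(\sqrt T)$ randomly scheduled visits per subject attain the worst-case variance of complete measurement, up to a factor arbitrarily close to one. At every distribution, this improves on the cost-adjusted variance of the best identification formula by a factor of order $\sqrt T$. For discrete covariates we also find the finite-sample minimax rate. With $n$ subjects and $B\ge n$ visits in total, the optimal mean squared error over all adaptive protocols that cannot measure the past is of order $1/n+\sqrt{\min(T,B)}/B$. In particular, $O(\varepsilon^{-4})$ measurements give error $\varepsilon$ however many decision times there are, and the exponent cannot be improved.

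## 1 Introduction

When covariates are expensive, the precision of a causal effect estimate has to be weighed against the cost of the data. Malek and Chiappa [1] turned this trade-off into a selection problem. Each identification formula has a cost and an asymptotic variance, and a bandit algorithm looks for the formula with the smallest product. Behind this lies a more basic question: how precisely can the effect be estimated with a given budget, by any way of collecting data?

We answer this question for sustained treatments. A subject follows a treatment plan and may leave it at any of $T$ times, for reasons captured by a covariate $L_t$. The target is the mean outcome had everyone followed the plan. Per-protocol effects and informative dropout are the standard examples. Treatments and the outcome are recorded routinely, but measuring $L_t$ takes a visit. We assume neither a Markov property nor smoothness in time, so an unmeasured covariate cannot be interpolated from its neighbours. Omitting even one fixed time destroys identification.

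Nevertheless, almost all visits can be skipped. With $n$ subjects and $B\ge n$ visits in total, we obtain the following rates, where $x\wedge y=\min\{x,y\}$.

| Visits are | Minimax mean squared error | Cost $n+B$ of a small error $\varepsilon$ |
|---|---|---|
| on a fixed schedule, as for any formula | $\frac1n+\frac{T\wedge B}{B}$ | $T\varepsilon^{-2}$ |
| chosen freely, but never in the past | $\frac1n+\frac{\sqrt{T\wedge B}}{B}$ | $(\sqrt T\,\varepsilon^{-2})\wedge\varepsilon^{-4}$ |
| allowed in the past, as with stored samples | $\frac1n$ | $\varepsilon^{-2}$ |

The middle row is the main result. The square root comes from two competing effects. Suppose that each time is visited with probability $p$. A visit then catches the moment of departure with probability $p$, which inflates the variance of a correction for confounding by $1/p$. On the other hand, given the earlier random visits, a typical $L_t$ explains at most a fraction $1/(pT)$ of the outcome variance, so little is left to correct. The product $1/(p^2T)$ is bounded once $p\ge T^{-1/2}$.

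Section 2 gives the model and earlier work. Section 3 constructs an influence function for arbitrary covariates, and Section 4 gives the finite-sample theory. Proofs are in Section 6.

## 2 Background on Sustained Treatments and Measurement Protocols

### 2.1 Definitions

**Treatment plan.** Consider a causal Bayesian network, possibly with hidden nodes. It has treatments $X_1,\dots,X_T$ in topological order and an outcome in $[-1,1]$. Fix a plan $x=(x_1,\dots,x_T)$. The *departure time* $D$ is the first $t$ with $X_t\ne x_t$, and $D=T+1$ if there is none. Put $C_t=\mathbb 1\{D>t\}$.

**Covariates.** We assume that the parents of $X_t$ are observable. Write the network as structural equations with independent noise. Let $L_t$ be the value under $\mathrm{do}(x)$ of the non-treatment parents of $X_t$, and let $Y$ be the outcome under $\mathrm{do}(x)$. These equal the factual values when $D\ge t$ and when $D=T+1$, respectively. Let $Q$ be the law of $Z=(L_1,\dots,L_T,Y)$. The target and the outcome variance are
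$$\tau=\mathbb E[Y],\qquad v=\operatorname{var}(Y).$$

**Departure odds.** Let $A_t$ indicate that the equation for $X_t$ returns $x_t$ when the plan has been followed so far. Then $C_t=A_1\cdots A_t$. As $Z$ does not involve the noise of the treatments, the $A_t$ are independent given $Z$, with
$$\mathbb P(A_t=1\mid Z)=\frac1{1+a_t(L_t)}.\tag{1}$$
The functions $a_t$ are unknown, and we often write $a_t$ for $a_t(L_t)$.

**Positivity.** We assume $0\le a_t\le\alpha_t$ for known $\alpha_t>0$, and set
$$\Lambda=\sum_t\alpha_t,\qquad\Gamma=\prod_t(1+\alpha_t)\le e^\Lambda .$$
Every subject completes the plan with probability at least $1/\Gamma$. The case $\alpha_t=\Lambda/T$ describes a bounded hazard on a fine time grid.

**The graph $\mathcal G_T$.** In this graph a hidden node $H$ points to every covariate and to the outcome, $L_t$ points to $X_t$, and each treatment points to all later observed nodes. Every pair $(Q,a)$ arises in $\mathcal G_T$: take $H=Z$ and make all observed variables constant after departure. Our lower bounds use such distributions. Our estimators ignore data recorded after departure and are valid in any network satisfying the assumptions above.

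### 2.2 Protocols

A *visit at time $t$* measures $L_t$.

> **Experimental Protocol (prospective)**
> **Given:** $T$, the bounds $\alpha_t$, and budgets $n$ and $B$
> **for** each subject the investigator enrols **do**
> &emsp;**for** $t=1,\dots,T$, until the subject departs **do**
> &emsp;&emsp;The investigator decides whether to pay for a visit and see $L_t$
> &emsp;&emsp;The investigator learns whether $D=t$
> &emsp;If $D=T+1$, the investigator sees $Y$
> **Return** an estimate $\hat\tau$

Decisions may be randomized and may depend on everything seen so far. The steps of different subjects may be interleaved. The expected numbers of subjects and visits must be at most $n$ and $B$ under every distribution in the model. This includes the protocol of [1], where the variables to measure are chosen at enrolment. All our prospective upper bounds use only that restricted form.

We compare with two other classes. A *fixed schedule* is a deterministic set $S\subseteq[T]$ of times at which every subject is visited until departure. A *retrospective* protocol may also pay to see any $L_t$ with $t\le D$ after learning $D$.

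### 2.3 Earlier Work

The closest results fall into three groups.

1. *Choosing what to measure.* Graphical criteria compare the variances of adjustment sets [2, 3], and [1] selects among general formulas. Gupta et al. [4] divide a budget among given data sources and moment conditions, and match the best allocation asymptotically. Mareis and Drton [5] optimize partial measurement in a linear front-door model. These works do not determine how the optimal cost grows with the number of confounders.
2. *Sparsely observed covariates.* Gaps between visits are usually handled by a trajectory model [6], by smoothing in time [7], or by further assumptions on the process [8]. Sun and Crawford [9] analyse the bias of the g-formula on a coarse grid, and ask for designs that best trade subjects against repeated measurements. Theorem 2 answers this question up to constants in model (1).
3. *Retrospective sampling.* Nested case-control studies [10] measure covariates at event times after the fact. The retrospective rate in our table is in this spirit and is included for comparison.

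The proofs use several known ideas. These are augmented inverse probability weighting [11], the Poisson estimator of a long product [12], inverse sampling [13], and the martingale argument behind the pinning lemma [14, 15]. Algorithm 1 is a form of online boosting [16] that passes a prediction along a chain of learners, as in Kearns et al. [17]. Kim et al. [18] also use residuals orthogonal to a class of weights in place of an estimated propensity. To our knowledge, the $\sqrt T$ threshold, the prospective minimax rate and the estimators attaining them are new.

## 3 A Neyman Orthogonal Estimator with Random Visits

In this section the covariates take values in arbitrary spaces. Fix $\kappa>0$ and set
$$p_t=1\wedge\kappa\sqrt{\alpha_t}.$$
At enrolment, draw independent coins $\xi_t,\zeta_t\sim\mathrm{Bernoulli}(p_t)$, and schedule a visit at $t$ if either equals one. The first coin serves to predict the outcome and the second to estimate the weight.

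Let $\mathcal F_t$ be generated by $(\xi_s)_{s<t}$ and by those $L_s$, $s<t$, for which $\xi_s=1$. Define
$$M_t=\mathbb E[Y\mid\mathcal F_t],\qquad N_t=\mathbb E[Y\mid\mathcal F_t,L_t],$$
$$\rho_t=A_t(1+a_t),\qquad\tilde\rho_t=A_t\Big(1+\frac{\zeta_ta_t}{p_t}\Big),\qquad W_t=\prod_{s\le t}\tilde\rho_s .$$
With nuisance function $\eta=(a,M,N)$, our uncentered influence function is
$$\psi(\eta)=W_TY-\sum_{t=1}^TW_{t-1}\Big\{(\tilde\rho_t-1)M_t+\frac{\zeta_t}{p_t}(\rho_t-1)(N_t-M_t)\Big\}.\tag{2}$$
Since $W_t=0$ for $t\ge D$, it can be computed from the observed data.

**Theorem 1.** *The design uses at most $2\kappa\sum_t\sqrt{\alpha_t}\le2\kappa\sqrt{\Lambda T}$ visits per subject in expectation. For every $(Q,a)$,*
$$\mathbb E[\psi(\eta)]=\tau,\qquad\operatorname{var}(\psi(\eta))\le e^{(1+\Lambda)/\kappa^2}\,\Gamma v.\tag{3}$$
*Moreover, let $\hat\eta=(\hat a,\hat M,\hat N)$ be fixed functions of the same arguments as $\eta$, with $0\le\hat a_t\le\alpha_t$ and $|\hat M_t|,|\hat N_t|\le1$. Put $\delta_a=\sum_t\|\hat a_t-a_t\|_2$ and $\delta_N=\max_t\|\hat N_t-N_t\|_2$. Then*
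$$|\mathbb E[\psi(\hat\eta)]-\tau|\le\delta_a\delta_N+2\Gamma\delta_a^2.\tag{4}$$

The benchmark $\Gamma v$ cannot be improved even with complete measurement. If the covariates are constant and $a_t\equiv\alpha_t$, the completers are a random fraction $1/\Gamma$ of the sample, and the efficiency bound equals $\Gamma v$. As an example, take daily decisions over ten years, with $\Lambda=1/2$ and $\kappa=3$. About 256 visits then replace 3650, and the variance is at most $1.19\,\Gamma v$.

The remainder (4) is of second order, so the usual sample-splitting argument applies [19]. For fixed $T$, $\psi$ is Lipschitz in the values of $\eta$. Suppose $\hat\eta$ is fitted on independent data, $\hat M$ is consistent, and $\delta_a,\delta_N=o_P(n^{-1/4})$. Then the average of $\psi(\hat\eta)$ over $n$ subjects is asymptotically linear with influence function $\psi(\eta)-\tau$. For discrete covariates, a fully measured pilot of $n^{2/3}$ subjects provides such an $\hat\eta$ at asymptotically negligible cost.

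**Corollary 1.** *In $\mathcal G_T$, let each enrolment and each scheduled visit cost one. At every distribution with $v>0$, the product of cost and asymptotic variance is*

- *at least $Tv$ for every regular estimator based on an identification formula;*
- *at most $(1+2\sqrt{\Lambda T})\,e^{1+2\Lambda}v$ for (2) with $\kappa=1$.*

For bounded $\Lambda$, a design that is chosen without any data therefore beats even an oracle choice of formula by a factor of order $\sqrt T$.

## 4 Finite-Sample Minimax Rates

Theorem 1 leaves two questions. A better protocol might need far fewer than $\sqrt T$ visits. Also, $M_t$ is a regression on many variables, so the gain might appear only at exponentially large sample sizes. We now rule out both possibilities.

Fix $\Lambda>0$, an integer $K\ge2$, and $0<\nu\le1/(5K)$. Let $\mathcal P_T$ be the set of pairs $(Q,a)$ such that, for all $t$ and all $l\in[K]$,
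$$L_t\in[K],\qquad Q(L_t=l)\ge\nu,\qquad0\le a_t(l)\le\alpha:=\Lambda/T .$$
The joint law of the covariates and the outcome is otherwise unrestricted. Let $\mathcal R_{\rm pro}$ be the infimum of $\sup_{\mathcal P_T}\mathbb E(\hat\tau-\tau)^2$ over prospective protocols with budgets $n$ and $B$. Define $\mathcal R_{\rm fix}$ and $\mathcal R_{\rm retro}$ in the same way.

**Theorem 2.** *For all $T\ge1$ and $B\ge n\ge1$,*
$$\mathcal R_{\rm pro}\asymp\frac1n+\frac{\sqrt{T\wedge B}}{B},\qquad\mathcal R_{\rm fix}\asymp\frac1n+\frac{T\wedge B}{B},\qquad\mathcal R_{\rm retro}\asymp\frac1n ,$$
*with constants that depend only on $\Lambda$, $K$ and $\nu$.*

A prospective study thus attains the rate $1/n$ exactly when the average number of visits per subject is at least of order $\sqrt T\wedge n$. For $B\ge T$, the lower bound compares one fixed distribution with a perturbation of size $O(B^{-1/2})$. It is therefore also a local asymptotic bound, and the order $\sqrt T$ in Theorem 1 is optimal.

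The rest of this section describes the prospective estimator. From here on, $c$ denotes constants depending only on $\Lambda,K,\nu$, and $|\cdot|$ is the Euclidean norm. We assume $T\ge\max\{4,64\Lambda\}$. Smaller $T$ is handled by complete measurement.

### 4.1 Imputation Rules

An *imputation rule* is any sequence $M=(M_t)_{t\le T}$ in which $M_t$ is a function of $(L_s)_{s<t}$. Its imputed outcome is
$$F=C_TY+M_D\mathbb 1\{D\le T\}.$$
For nonempty $U\subseteq[T]$, let $\Phi_U\in\mathbb R^{[K]^U}$ be the indicator vector of $(L_s)_{s\in U}$. For any function $G$ of a subject's data, define
$$R_U(G,M)=\mathbb E\big[C_t(G-M_t)\Phi_U\big],\quad t=\max U,\qquad\qquad\|R\|^2=\sum_{U\ne\emptyset}\beta^{|U|}|R_U|^2,$$
where $\beta=6K\alpha$. If $G$ and $M$ are learned from data, the expectation in $R_U$ is over a new subject only.

For candidate odds $\hat a_t\in\mathbb R^K$, put $\hat a_U=\bigotimes_{s\in U}\hat a_s$ and
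$$\chi(\hat a,M)=F+\sum_{t=1}^TC_t(F-M_t)\,\hat a_t(L_t)\prod_{s<t}\big(1+\hat a_s(L_s)\big).\tag{5}$$

**Lemma 1.** *For fixed $\hat a$ and $M$,*
$$\mathbb E[\chi(\hat a,M)]=\mathbb E[F]+\sum_{U\ne\emptyset}\langle\hat a_U,R_U(F,M)\rangle .$$
*This equals $\tau$ when $\hat a=a$.*

So $M$ need not be close to any regression function. It is enough that $\|R(F,M)\|$ be small.

### 4.2 Learning an Imputation Rule

Split $[T]$ into consecutive blocks $I_1,\dots,I_J$ with $\alpha|I_j|\le1/64$ and $J\le128\Lambda+1$. Algorithm 1 attaches a least-mean-squares learner to a few random times. Each learner fits the residual left by the earlier learners of its block.

> **Algorithm 1** Pass$(G,q)$
> **Input:** a target $G$ and an integer $2\le q\le T$
> Independently for each $t$, draw $\xi_t\sim\mathrm{Bernoulli}((q-1)/T)$ and a set $U_t$ that contains $t$, and contains each $s<t$ independently with probability $\beta/(1+\beta)$
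> Enrol $q$ new subjects. Visit them on $\bigcup_{t:\xi_t=1}U_t$ and at the times needed to evaluate $G$
> **for** $t=1,\dots,T$ **do**
> &emsp;**if** $t$ begins a block **then** reset $M_t^{(i)}\leftarrow0$ for $i=1,\dots,q$
> &emsp;**if** $\xi_t=0$ **then** $M_{t+1}^{(i)}\leftarrow M_t^{(i)}$ for all $i$
> &emsp;**else** set $w_1\leftarrow0$ and **for** $i=1,\dots,q$ **do**
> &emsp;&emsp;$M_{t+1}^{(i)}\leftarrow M_t^{(i)}+\langle w_i,\Phi_{U_t}\rangle$
> &emsp;&emsp;$w_{i+1}\leftarrow w_i+\frac1qC_t\big(G-M_{t+1}^{(i)}\big)\Phi_{U_t}$, evaluated on subject $i$
> **Return** the rule $M_t=\frac1q\sum_iM_t^{(i)}$, $t\le T$

The outcome is missing for departing subjects, so we repeat the pass, each time fitting the values imputed by the previous one. This is the first stage of Algorithm 2.

> **Algorithm 2** Round$(m)$
> **Input:** $m=2^h$ with $2\le m\le T$, and a mode, *plain* or *debiased*
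> $F^0\leftarrow C_TY$
> **for** $j=1,\dots,h$ **do**
> &emsp;$M^j\leftarrow\mathrm{Pass}(F^{j-1},2^{h+1-j})$ and $F^j\leftarrow M^j_D\mathbb 1\{D\le T\}$
> $M\leftarrow\sum_jM^j$
> **if** *plain* **then** $\hat a\leftarrow0$ **else** obtain $\hat a$ from Lemma 3, using new subjects
> **Return** the average of $\chi(\hat a,M)$ over $m$ new subjects

**Lemma 2.** *The first stage uses fewer than $2m$ subjects. Their visits, and the times on which $M$ depends, lie in one random set of expected size at most $cm$. The rule $M$ and its imputed outcome $F$ satisfy*
$$\mathbb E\|R(F,M)\|^2\le\frac cm,\qquad\mathbb E[F^2]+\max_t\mathbb E[C_t(F-M_t)^2]\le c .$$

**Lemma 3.** *With at most $cT$ visits and $c\log T$ subjects in expectation, a prospective protocol can produce independent nonnegative integer variables $\hat a_t(l)$, $t\in[T]$, $l\in[K]$, such that $\mathbb E[\hat a_t(l)]=a_t(l)$ and $\mathbb E[\hat a_t(l)^2]\le3\alpha$.*

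These estimates are very crude, and almost all of them are zero. They remove the bias exactly, and Lemma 2 keeps their noise small.

**Lemma 4.** *In either mode, Algorithm 2 has mean squared error at most $c/m$. In debiased mode it is unbiased.*

A plain round costs $O(m^2)$ visits, which gives the rate $B^{-1/2}$ without estimating any propensity. At $m\approx\sqrt T$ the extra $O(T)$ visits for debiasing become affordable, and independent rounds can then be averaged.

## 5 Discussion

For sustained treatments, the number of variables needed for identification greatly overstates the cost of estimation. The cost of a prospective study grows as the square root of that number, and at any fixed accuracy it eventually stops growing.

The results have limits. The departure time must be recorded, a visit must reveal all parents of the corresponding decision, and $\Lambda$ must be moderate. The constants in Theorem 2 are not optimized and grow at least exponentially in $K\Lambda$. The lower bounds concern $\mathcal G_T$, and graphs that restrict the covariate process may allow cheaper designs. Theorem 1 allows unequal $\alpha_t$, but we prove a matching lower bound only for equal ones.

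## 6 Delayed Proofs

### 6.1 Proofs from Section 3

*Proof of Theorem 1.* The expected number of visits is at most $2\sum_tp_t$, and $\sum_t\sqrt{\alpha_t}\le\sqrt{\Lambda T}$ by Cauchy–Schwarz.

Put $\Delta_t=N_t-M_t$. The coins are independent of $Z$, so the martingale $M$ satisfies $M_{t+1}=M_t+\xi_t\Delta_t$. Hence
$$\sum_tp_t\mathbb E[\Delta_t^2]=\operatorname{var}(M_{T+1})\le v.\tag{6}$$
Since $W_T-1=\sum_tW_{t-1}(\tilde\rho_t-1)$, we can write
$$\psi(\eta)=Y+\sum_tW_{t-1}d_t,\qquad d_t=(\tilde\rho_t-1)(Y-M_t)-\frac{\zeta_t}{p_t}(\rho_t-1)\Delta_t.\tag{7}$$

Condition on $(Z,\xi)$. The pairs $(A_t,\zeta_t)$ are independent, and $\rho_t$ and $\tilde\rho_t$ have mean one. The terms of the sum in (7) are therefore martingale differences, and $\mathbb E[\psi(\eta)]=\tau$.

Let $b_t=(a_t+a_t^2/p_t)/(1+a_t)$. Still conditionally, (1) gives
$$\mathbb E(\tilde\rho_t-1)^2=\mathbb E\Big[(\tilde\rho_t-1)\frac{\zeta_t}{p_t}(\rho_t-1)\Big]=b_t,\qquad\mathbb E\Big[\frac{\zeta_t}{p_t^2}(\rho_t-1)^2\Big]=\frac{a_t}{p_t}.$$
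Completing the square,
$$\mathbb E[d_t^2\mid Z,\xi]=b_t(Y-N_t)^2+(a_t/p_t-b_t)\Delta_t^2 .$$
If $p_t=1$, then $b_t=a_t$. Otherwise $\alpha_t/p_t=p_t/\kappa^2$. In both cases
$$b_t\le\bar b_t:=\alpha_t(1+\kappa^{-2}),\qquad a_t/p_t-b_t\le p_t/\kappa^2 .$$
Also $\mathbb E[W_{t-1}^2\mid Z,\xi]\le\prod_{s<t}(1+\bar b_s)$ and $\mathbb E(Y-N_t)^2\le v$. With (6), we obtain
$$\operatorname{var}(\psi(\eta))\le v+v\sum_t\bar b_t\prod_{s<t}(1+\bar b_s)+\frac v{\kappa^2}\prod_t(1+\bar b_t)=v(1+\kappa^{-2})\prod_t(1+\bar b_t).$$
This proves (3), because $1+\bar b_t\le(1+\alpha_t)e^{\alpha_t/\kappa^2}$.

Identity (7) also holds with $\hat\eta$ in place of $\eta$. Both versions of the weight factor then have conditional mean $g_t=(1+\hat a_t)/(1+a_t)$. Writing $g_{<t}=\prod_{s<t}g_s$,
$$\begin{aligned}\mathbb E[\psi(\hat\eta)]-\tau&=\sum_t\mathbb E\big[g_{<t}(g_t-1)(Y-\hat N_t)\big]\\&=\sum_t\mathbb E\big[(g_t-1)(N_t-\hat N_t)\big]+\sum_t\mathbb E\big[(g_{<t}-1)(g_t-1)(Y-\hat N_t)\big].\end{aligned}$$
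The second line uses that $g_t$ is a function of $L_t$. We have $|g_t-1|\le|\hat a_t-a_t|$ and $|g_{<t}-1|\le\Gamma\sum_s|\hat a_s-a_s|$, so Cauchy–Schwarz gives (4). $\square$

*Proof of Corollary 1.* The fixed-schedule construction in Section 6.4 shows that $\tau$ is not identified if any $L_t$ is omitted. Every formula thus costs at least $T$.

Absorb the noise of all non-treatment nodes into $H$, so that $Y$ is a function of $H$. Reweight the law of $H$ by $1+\epsilon(Y-\tau)$. This path stays in the model and moves $\tau$ by $\epsilon v$. Its Fisher information at zero is $v$ if $H$ is observed, and hence at most $v$ for the observed data. By the convolution theorem, a regular estimator has asymptotic variance at least $v^2/v=v$.

The upper bound follows from Theorem 1 and $\Gamma\le e^\Lambda$. $\square$

### 6.2 Proofs of the Lemmas in Section 4

*Proof of Lemma 1.* Expanding the products in (5) gives
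$$\chi(\hat a,M)=F+\sum_{U\ne\emptyset}C_{\max U}(F-M_{\max U})\langle\hat a_U,\Phi_U\rangle,\tag{8}$$
which proves the first claim.

Put $\Pi_t=\prod_{s\le t}(1+a_s)$. Since $a_t\Pi_{t-1}=\Pi_t-\Pi_{t-1}$, the terms of $\chi(a,M)$ that contain $F$ sum to $\Pi_{D-1}F$. Thus
$$\chi(a,M)=C_T\Pi_TY+\sum_t\Pi_{t-1}M_t\big(\mathbb 1\{D=t\}-a_tC_t\big).$$
By (1), $\mathbb P(C_t=1\mid Z)=1/\Pi_t$ and $\mathbb P(D=t\mid Z)=a_t/\Pi_t$. So $\mathbb E[\chi(a,M)\mid Z]=Y$. $\square$

*Proof of Lemma 2.* We first analyse one pass with a fixed target $G$. Put $p=(q-1)/T$. Define $r_t,r_t'\in\mathbb R^q$ by
$$r_{t,i}=C_t\big(G-M_t^{(i)}\big),\qquad r'_{t,i}=C_t\big(G-M_{t+1}^{(i)}\big),$$
both evaluated on subject $i$, with $M_{t+1}^{(i)}$ taken before any reset. Let $\Phi_U^i$ be the value of $\Phi_U$ on subject $i$. For every $U$ with $\max U=t$, whether measured or not, put
$$\hat R_U=\frac1q\sum_ir_{t,i}\Phi_U^i,\qquad\mathcal E_t=\frac1q\mathbb E|r_t|^2,\qquad\sigma_t=\mathbb E|\hat R_{U_t}|^2 .$$

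Two independence properties follow from the algorithm.

- (a) The pair $(\xi_t,U_t)$ is independent of the subjects and of the functions $M_t^{(i)}$, taken together.
- (b) The function $M_t^{(i)}$ depends only on the coins, the sets $U_s$, and subjects $1,\dots,i-1$.

**Step 1: a large residual correlation reduces the residual.** Suppose $\xi_t=1$, and drop the index $t$. Let $g=r-r'$. Then $g_i=\langle w_i,\Phi^i_{U_t}\rangle$ if subject $i$ has $C_t=1$, and otherwise $r_i=r'_i=0$. The update rule gives
$$q|w_{i+1}|^2-q|w_i|^2=2r_i'g_i+r_i'^2/q=r_i^2-g_i^2-(1-1/q)\,r_i'^2 .$$
Summing over $i$,
$$q|w_{q+1}|^2+|g|^2=|r|^2-(1-1/q)|r'|^2 .$$
Moreover $\hat R_{U_t}=w_{q+1}+\frac1q\sum_ig_i\Phi^i_{U_t}$. Therefore
$$|\hat R_{U_t}|^2\le2|w_{q+1}|^2+\frac2q|g|^2=\frac2q\Big(|r|^2-(1-1/q)|r'|^2\Big).$$
If $\xi_t=0$, then $r'=r$. Averaging over $\xi_t$ and using (a),
$$\frac1q\mathbb E|r_t'|^2\le(1-p)\mathcal E_t+\frac{pq}{q-1}\Big(\mathcal E_t-\frac{\sigma_t}2\Big)\le\Big(1+\frac1T\Big)\mathcal E_t-\frac p2\sigma_t .$$
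Within a block, $|r_{t+1}|\le|r_t'|$. If a block $I$ begins at $t_0$, then $\mathcal E_{t_0}=\mathbb E[C_{t_0}G^2]$. Iterating and using $(1+1/T)^T\le e$,
$$\max_{t\in I}\mathcal E_t\le e\,\mathbb E[C_{t_0}G^2],\qquad\sum_{t\in I}\sigma_t\le\frac{2eT}{q-1}\mathbb E[C_{t_0}G^2].\tag{9}$$

**Step 2: passage to the population.** Fix $U$ with $\max U=t$. By (b), the vectors $r_{t,i}\Phi_U^i-R_U(G,M^{(i)})$ are martingale differences in $i$, given the coins and sets. Their average is $\hat R_U-R_U(G,M)$. Hence
$$\mathbb E|\hat R_U-R_U(G,M)|^2\le\mathcal E_t/q .$$
Since $\mathbb P(U_t=U)=\beta^{|U|-1}(1+\beta)^{-(t-1)}$, property (a) gives
$$\sum_{U:\max U=t}\beta^{|U|}\,\mathbb E|R_U(G,M)|^2\le\beta e^{\beta T}\big(2\sigma_t+2\mathcal E_t/q\big).$$
We sum over $t$, using (9), $\beta T=6K\Lambda$ and the bound on $J$. This yields
$$\mathbb E\|R(G,M)\|^2\le\frac cq\mathbb E[G^2].\tag{10}$$
Jensen's inequality, (b) and (9) also show that, for a new subject and $t\in I$,
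$$\mathbb E[C_t(G-M_t)^2]\le\mathcal E_t\le e\,\mathbb E[C_{t_0}G^2].\tag{11}$$

**Step 3: the targets contract.** By (11),
$$\mathbb E[C_tM_t^2]\le(2e+2)\,\mathbb E[C_{t_0}G^2]\le8\,\mathbb E[C_{t_0}G^2].$$
Let $G'=M_D\mathbb 1\{D\le T\}$ and $I_{J+1}=\{T+1\}$. By (1), $\mathbb E[G'^2;D=t]=\mathbb E[a_tC_tM_t^2]$. As $\alpha|I_j|\le1/64$,
$$\mathbb E[G'^2;D\in I_j]\le\frac18\sum_{k\ge j}\mathbb E[G^2;D\in I_k].$$
Define $V(G)=\sum_{j\le J+1}2^j\,\mathbb E[G^2;D\in I_j]$. Since $\sum_{j\le k}2^j\le2^{k+1}$, we get $V(G')\le V(G)/4$.

**Step 4: combining the passes.** Apply Steps 1–3 to each pass, conditionally on the earlier ones. Since $V(F^0)\le2^{J+1}$, we have $\mathbb E[(F^j)^2]\le c\,4^{-j}$. The imputed outcome of $M=\sum_jM^j$ is $F=\sum_{j=0}^hF^j$, so
$$F-M_t=\sum_{j=1}^h(F^{j-1}-M_t^j)+F^h.\tag{12}$$
By (10), $\mathbb E\|R(F^{j-1},M^j)\|^2\le c\,2^{-j}/m$. For the last term,
$$\mathbb E\|R(F^h,0)\|^2\le e^{\beta T}\,\mathbb E[(F^h)^2]\le c/m^2 .$$
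Minkowski's inequality now gives $\mathbb E\|R(F,M)\|^2\le c/m$. The two second-moment bounds follow in the same way from (11) and (12).

The passes use $m+m/2+\dots+2<2m$ subjects. A pass of size $q$ introduces at most $q(1+\beta T)$ times in expectation, and its target depends only on times introduced by the previous pass. This proves the claim about visits. $\square$

*Proof of Lemma 3.* Enrol subjects one at a time. Call $(t,l)$ *closed* once some subject has been seen with $L_t=l$ and $C_t=1$. Schedule each new subject at all times $t$ for which some $(t,l)$ is still open, and stop when all pairs are closed. Let $\hat a_t(l)$ count the subjects seen with $L_t=l$ and $D=t$ while $(t,l)$ was open.

By (1), the experiment can be generated from independent stacks of i.i.d. coins, one stack for each pair $(t,l)$. A subject who reaches time $t$ with $L_t=l$ takes the next coin of that stack, and stays with probability $1/(1+a_t(l))$. Then $\hat a_t(l)$ is the number of departures before the first stay in its stack. These counts are independent geometric variables. Each has mean $a_t(l)$ and second moment $a_t(l)+2a_t(l)^2\le3\alpha$.

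A new subject closes any given open pair with probability at least $\nu e^{-\Lambda}$. The expected number of visits is thus at most $TKe^\Lambda/\nu$. The probability that more than $k$ subjects are needed is at most $TK(1-\nu e^{-\Lambda})^k$, so their expected number is at most $c\log T$. $\square$

*Proof of Lemma 4.* Let $\hat a$ be as in Lemma 3, independent of $M$. Put $z_t=|\hat a_t|$ and $z_U=\prod_{t\in U}z_t=|\hat a_U|$. The entries of $\hat a_t$ are integers, so $\mathbb Ez_t\le\mathbb Ez_t^2\le3K\alpha$. For fixed numbers $y_U$, Cauchy–Schwarz and independence give
$$\mathbb E\Big(\sum_Uz_Uy_U\Big)^2\le\mathbb E\Big[\prod_t(1+z_t)\sum_Uz_Uy_U^2\Big]\le e^{3K\Lambda}\sum_U\beta^{|U|}y_U^2.\tag{13}$$

Let $\Xi=\sum_U\langle\hat a_U,R_U(F,M)\rangle$. Taking $y_U=|R_U|$ in (13) and applying Lemma 2, we get $\mathbb E[\Xi^2]\le c/m$. Independence across times gives $\mathbb E[\hat a_U]=a_U$. By Lemma 1, therefore,
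$$\tau=\mathbb E[F\mid M]+\mathbb E[\Xi\mid M].$$

Given the first two stages, the bias of the output is $\Xi-\mathbb E[\Xi\mid M]$ in debiased mode and $-\mathbb E[\Xi\mid M]$ in plain mode. Both have second moment at most $c/m$, and the first has mean zero.

Finally, apply (13) to (8) with $y_U=C_{\max U}|F-M_{\max U}|$. With Lemma 2, this shows $\mathbb E[\chi^2]\le c$ in both modes. Averaging over $m$ new subjects therefore adds at most $c/m$ to the mean squared error. $\square$

### 6.3 Proof of Theorem 2: Upper Bounds

**Retrospective protocols.** Enrol a Poisson(1) number of subjects. For each one who departs, say at time $t$, read the value $l$ of $L_t$. Then enrol new subjects, measuring $L_t$, until one has $L_t=l$ and $C_t=1$. Add the number of trials to $\hat a_t(l)$, which starts at zero.

Put $\pi=\mathbb P(L_t=l,C_t=1)\ge\nu e^{-\Lambda}$. By (1), $\mathbb P(L_t=l,D=t)=a_t(l)\pi$. By Poisson splitting, the $\hat a_t(l)$ are independent compound Poisson variables. Each has mean $a_t(l)$ and variance at most $2a_t(l)/\pi$.

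On one further subject, compute $C_TY\prod_t(1+\hat a_t(L_t))$. This needs $L_t$ only where $\hat a_t\ne0$. It has mean $\tau$ and second moment at most $\exp(2\Lambda+2\Lambda e^\Lambda/\nu)$. The whole procedure uses at most $c$ subjects and visits in expectation. Averaging $\lfloor n/c\rfloor$ independent copies gives $\mathcal R_{\rm retro}\le c/n$. Here and below, we return $0$ if the budget allows no copy.

**Fixed schedules.** With $S=[T]$ the same estimator can be computed, at a cost of at most $cT$ visits per copy. This gives the bound on $\mathcal R_{\rm fix}$. It also gives the bound on $\mathcal R_{\rm pro}$ when $T<\max\{4,64\Lambda\}$.

**Prospective protocols.** Given $n_0\ge2$, let $m$ be the largest power of two not exceeding $n_0\wedge\sqrt T$. If $n_0\le\sqrt T$, run one plain round. Otherwise average $\lceil n_0/m\rceil$ independent debiased rounds. By Lemma 4, the mean squared error is at most $c/n_0$.

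Evaluating (5) requires the times on which $M$ depends and the times with $\hat a_t\ne0$. There are at most $K\Lambda$ of the latter in expectation. By Lemmas 2 and 3, the procedure uses in expectation at most $c_0n_0$ subjects and $c_0n_0(n_0\wedge\sqrt T)$ visits, for some constant $c_0\ge1$. Both budgets are met by
$$n_0=\frac1{c_0}\Big(n\wedge\frac B{\sqrt{T\wedge B}}\Big),$$
and this gives the claimed rate. If this $n_0$ is below 2, the estimate $0$ suffices. $\square$

### 6.4 Proof of Theorem 2: Lower Bounds

We use Le Cam's bound [20, Theorem 2.2]. If two distributions have targets at distance $d$, and the laws of the data have Kullback–Leibler divergence at most $k$, then every estimator has mean squared error at least $d^2e^{-k}/16$ under one of them.

All covariates below take the values $\pm1$, each with probability at least $1/5$. Splitting one value uniformly at random into $K-1$ values places the distributions in $\mathcal P_T$ without changing the information in the data. Put
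$$\bar a=\frac{\Lambda\wedge1}{2T},\qquad\lambda=\frac{\bar a}{1+\bar a},\qquad\text{so that}\quad\frac{\Lambda\wedge1}3\le\lambda T\le\frac12 .$$

**The term $1/n$.** Let $a=0$, let the covariates be independent fair signs, and let $Y=\pm1$ be independent of them with mean $0$ or $1/(2\sqrt n)$. By Wald's identity the divergence is bounded by a constant. This gives a lower bound of order $1/n$ for all three classes.

**Fixed schedules.** Suppose that $S$ omits $j$ times. Define two distributions, indexed by $\pm$, as follows.

- The outcome $Y=\pm1$ has law proportional to $(1\pm\lambda y)^j$.
- For $t\notin S$, let $L_t=Y$ and $a_t(l)=\bar a(1\pm l)$.
- For $t\in S$, let $L_t$ be an independent fair sign and $a_t=0$.

Both values of $Y$ have probability at least $1/(4\cosh\frac12)>1/5$. Since $1+\bar a(1\pm y)=(1+\bar a)(1\pm\lambda y)$, the probability of $\{Y=y,\ D=T+1\}$ is the same under both distributions. By symmetry, so is the law of $D$. The observed data therefore have the same law, while the targets are
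$$\pm\frac{(1+\lambda)^j-(1-\lambda)^j}{(1+\lambda)^j+(1-\lambda)^j},$$
of absolute value at least $j\lambda/2$.

Thus $\tau$ is not identified if $j\ge1$, and the risk is bounded below by a constant if $j\ge T/2$. If $j<T/2$, then in the example with $a=0$ the budget allows at most $2B/T$ subjects in expectation. The argument for the term $1/n$ then gives a bound of order $1\wedge(T/B)$.

**Prospective protocols.** We make each covariate a weak proxy for the outcome. We then perturb the departure odds and $Q$ together, so that the completers look the same.

*Construction.* Set
$$\gamma=\tfrac12(T\wedge B)^{-1/4},\qquad\theta=\tfrac14\sqrt{(T\wedge B)/B},\qquad\delta=\theta\gamma\lambda .$$
Note that $T\delta\le\theta\gamma/2\le1/16$.

Under $P_0$, the outcome $Y$ is a fair sign. Given $Y=y$, the covariates are independent with $Q_0(l\mid y)=(1+\gamma ly)/2$. The odds are $a_t\equiv\bar a$, so $D$ is independent of $Z$.

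Under $P_1$,
$$a_t(l)=\bar a(1+\theta l),\qquad Q_1(z)=\frac{Q_0(z)}\omega\prod_t(1+\theta\lambda l_t),\qquad\omega=\frac{(1+\delta)^T+(1-\delta)^T}2 .$$
Here $1\le\omega\le\cosh(T\delta)\le1+\theta^2\gamma^2/4$. We have $a_t\le\Lambda/T$ and
$$Q_1(L_t=l\mid Y=y)=\frac{(1+\gamma ly)(1+\theta\lambda l)}{2(1+\delta y)}\ge\frac15,$$
so both distributions are admissible. The targets are $\tau_0=0$ and
$$\tau_1=\frac{(1+\delta)^T-(1-\delta)^T}{2\omega}\ge\frac{T\delta}2\ge\frac{(\Lambda\wedge1)\,\theta\gamma}6.\tag{14}$$

*The likelihood ratio of one subject.* Under $P_1$ we have $1+a_t(l)=(1+\bar a)(1+\theta\lambda l)$. The likelihood ratio of $(Z,D)$ is therefore
$$\frac1\omega\quad\text{if }D=T+1,\qquad\frac{1+\theta L_t}\omega\prod_{s>t}(1+\theta\lambda L_s)\quad\text{if }D=t\le T .$$
Let $\ell$ be the likelihood ratio of the values recorded on a subject. It is the $P_0$-conditional expectation of this expression given those values. Let $\mu$ be the $P_0$-posterior mean of $Y$ given the subject's measured covariates.

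For a completer, $|\ell-1|\le\theta^2\gamma^2/4$. Now let $D=t\le T$. The covariates after time $t$ are unobserved, so
$$\omega\ell=\mathbb E_0\big[(1+\theta L_t)(1+\delta Y)^{T-t}\,\big|\,\text{measured covariates}\big].$$
Write $(1+\delta Y)^{T-t}=u+u'Y$. Then $1\le u\le\omega$ and $0\le u'\le\sinh(T\delta)\le\theta\gamma$. There are two cases.

- If $L_t$ was measured, then $\omega\ell=(1+\theta L_t)(u+u'\mu)$, and so $|\ell-1|\le2\theta$.
- If it was not, the conditional means of $L_t$ and $L_tY$ are $\gamma\mu$ and $\gamma$. Then $\omega\ell=u+u'\mu+\theta\gamma(u\mu+u')$, and so $|\ell-1|\le2\theta^2\gamma^2+3\theta\gamma|\mu|$.

In all cases $\ell\ge(1-\theta)(1-T\delta)/\omega\ge1/2$, and
$$(\ell-1)^2\le8\theta^4\gamma^4+18\theta^2\gamma^2\mu^2+4\theta^2\,\mathbb 1\{\text{visit at time }D\}.\tag{15}$$

*Summing over subjects.* We may assume that every enrolled subject is followed to the end, since this costs nothing. The probabilities of the investigator's decisions cancel from the likelihood ratio of the whole record. That ratio is thus $\prod_i\ell_i$, where $\ell_i=1$ if subject $i$ is never enrolled.

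Each $\ell_i$ has $P_0$-mean one. Indeed, it is the likelihood ratio of the whole record when subject $i$ alone is drawn from $P_1$. Since $-\log y\le(1-y)+(1-y)^2$ for $y\ge1/2$, the divergence between the two laws of the record satisfies
$$\mathrm{KL}\le\mathbb E_0\sum_i(\ell_i-1)^2 .$$

Under $P_0$, the running posterior mean of a subject's outcome is a martingale that starts at zero. Until $Y$ is revealed, it moves only at that subject's visits. A visit that shows the value $l$ changes it from $\mu$ by
$$\frac{\gamma l(1-\mu^2)}{1+\gamma l\mu},$$
which is at most $2\gamma$ in absolute value. Hence $\mathbb E_0\sum_i\mu_i^2\le4\gamma^2B$.

A visit at time $t$ is decided before $A_t$ is revealed, and under $P_0$ the variable $A_t$ is independent of everything seen before it. Each visit therefore coincides with a departure with probability $\lambda$. The expected number of such visits is at most $\lambda B\le B/(2T)$. This is the only step that uses prospectivity.

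Substituting these two bounds into (15), and using $n\le B$ and $\theta\le1/4$,
$$\mathrm{KL}\le8\theta^4\gamma^4n+72\theta^2\gamma^4B+\frac{2\theta^2B}T\le\theta^2B\Big(73\gamma^4+\frac2T\Big)\le\frac{7\theta^2B}{T\wedge B}<1 .$$
By Le Cam's bound and (14), the risk is at least a constant multiple of
$$\theta^2\gamma^2=\frac{\sqrt{T\wedge B}}{64B}.$$
Together with the term $1/n$, this completes the proof. $\square$

## References

[1] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. *NeurIPS*, 2021.

[2] L. Henckel, E. Perković, and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *JRSS B*, 2022.

[3] A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *JMLR*, 2020.

[4] S. Gupta, Z. C. Lipton, and D. Childers. Online data collection for efficient semiparametric inference. arXiv:2411.03195, 2024.

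[5] L. Mareis and M. Drton. Cost-aware optimized front-door experimental design. arXiv:2603.22024, 2026.

[6] M. S. Wulfsohn and A. A. Tsiatis. A joint model for survival and longitudinal data measured with error. *Biometrics*, 1997.

[7] H. Cao, M. M. Churpek, D. Zeng, and J. P. Fine. Analysis of the proportional hazards model with sparse longitudinal covariates. *JASA*, 2015.

[8] M. Zhang, M. M. Joffe, and D. S. Small. Causal inference for continuous-time processes when covariates are observed only at discrete times. *Annals of Statistics*, 2011.

[9] J. Sun and F. W. Crawford. The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840, 2023.

[10] D. C. Thomas. Addendum to "Methods of cohort analysis: appraisal by application to asbestos mining". *JRSS A*, 1977.

[11] J. M. Robins, A. Rotnitzky, and L. P. Zhao. Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. *JASA*, 1995.

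[12] A. Beskos, O. Papaspiliopoulos, G. O. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

[13] J. B. S. Haldane. On a method of estimating frequencies. *Biometrika*, 1945.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[16] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. *NeurIPS*, 2015.

[17] M. Kearns, A. Roth, and E. Ryu. Networked information aggregation via machine learning. arXiv:2507.09683, 2025.

[18] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, and O. Reingold. Universal adaptability: target-independent inference that competes with propensity scoring. *PNAS*, 2022.

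[19] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
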